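# Sharp Run-Length Thresholds for Approximate Trace Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Davies, Rácz, Rashtchian, and Schiffer showed that an $n$-bit string whose runs have length at least $C\log n$ can be recovered to edit distance $n/\mathrm{polylog}(n)$ from $\mathrm{polylog}(n)$ traces. We prove lower bounds on how far the run length, the accuracy, and the metric can be improved. Fix the deletion probability $q$, and let $\rho=4(1-q)q^2$ for $q\le 1/2$ and $\rho=q$ for $q\ge 1/2$.

Consider strings whose runs have lengths between $L$ and $2L$, where $L\to\infty$ and $n\ge\rho^{-(1+\Omega(1))L}$. No algorithm with $e^{o(L)}$ traces achieves edit distance below $\rho^{(1+o(1))L}n$. An exhaustive-search estimator comes arbitrarily close to this exponent with $O(L^2)$ traces.

For the same class, Hamming approximation has a sharp threshold at $L=\log_{1/\rho}n$. A constant factor below it, error $0.49n$ requires $n^{\Omega(1)}$ traces. A constant factor above it, $O(\log^2n)$ traces give exact recovery. Finally, for runs of lengths in $[L,U]$ with $3\log_{1/q}n\le L=o(n)$ and $U\ge2L$, we determine the trace complexity of Hamming error $\varepsilon n$, $\varepsilon\le1/5$, up to a constant factor.

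## 1 Introduction

A *trace* of a binary string is obtained by deleting each bit independently with probability $q$. Davies, Rácz, Rashtchian, and Schiffer [DRRS20] asked how many traces are needed to find a string close to the original, and they gave algorithms for strings with long runs. In their basic example, every run has length at least $5\log_{1/q}n$, and $O(\log(n)/\varepsilon^2)$ traces give edit distance $\varepsilon n$. They also proved that Hamming approximation needs $\Omega(n)$ traces, using strings with many runs of length one.

How long do the runs really need to be? And do long runs also make Hamming approximation easy?

Two natural guesses suggest themselves. A run of length $L$ vanishes from a trace with probability $q^L$, and a single vanished run spoils an alignment that counts runs. This suggests an error of about $q^Ln$. On the other hand, a vanished run leaves evidence, since its two neighbors merge into an unusually long run. Losing a whole period of $0^L1^L0^L1^L\cdots$ leaves no evidence, which suggests an error of about $q^{2L}n$.

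We show that the first guess is right exactly when $q\ge1/2$, and that the second is never right. With $p=1-q$, the correct base is
$$\rho=\begin{cases}4pq^2,& q\le 1/2,\\ q,& q\ge 1/2.\end{cases}$$
Up to polynomial factors, $\rho^L$ is the probability that a run vanishes *and* the merged run passes for an ordinary one. Our lower bound exploits this event in a periodic string. Our upper bound shows that no other pattern of run lengths in $[L,2L]$ gives a worse exponent.

### 1.1 Related work

The study of independent deletion traces goes back to Batu, Kannan, Khanna, and McGregor [BKKM04]. For exact reconstruction of arbitrary strings, quasipolynomially many traces suffice [BVW26] and $n^{\Omega(\log\log n)}$ are necessary [OAI26]. Polynomial bounds are known under separation assumptions on the ones [KMMP19, ALN24]. Approximate reconstruction has since been studied for random strings [CP21, CDLSS21] and from a single trace [CDLSS22]. We know of no earlier sharp bound in terms of the run length.

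**Comparison to lower bounds for exact reconstruction.** Holden and Lyons [HL20] and Chase [Cha21] move a defect inside an alternating string, and our first hard pair has the same shape. They hide the defect's position through the loss of whole periods, which here would give only the rate $q^{2L}$. The bound of [OAI26] can be transferred to long runs by repeating each bit $L$ times, but its hypothesis then requires $L=O(\log\log n)$.

We borrow several tools. Hiding a choice in the common part of two distributions, block by block, appears in [MPV14] and [DRRS20]. Lemma 11 is a Hellinger version of the lifting lemma in [OAI26] and uses the same random chunks. Rounding a sample mean to estimate an integer parameter is classical [Ham50].

### 1.2 Our results

The probability $q\in(0,1)$ is fixed, and constants may depend on it. For $2L\le U\le n$, let $\mathcal R(L,U)$ be the set of $n$-bit strings whose runs all have lengths in $[L,U]$. The long-run class of [DRRS20] is the case $U=n$. Algorithms know all parameters and must succeed with probability $2/3$ on every string in the class.

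Table 1 summarizes the consequences of our theorems. In it, $\delta\in(0,1/2)$ is fixed, and the first two rows take $\varepsilon\to0$ with $\varepsilon n\ge1$. Throughout, $\Delta=\max\{1,\varepsilon L\}$.

| Run lengths | Goal | Traces | Theorems |
|---|---|---|---|
| $[L,2L]$, $L=(1+\delta)\log_{1/\rho}(1/\varepsilon)$ | edit distance $\varepsilon n$ | $O(\log^2(1/\varepsilon))$ | 1 |
| $[L,2L]$, $L=(1-\delta)\log_{1/\rho}(1/\varepsilon)$ | edit distance $\varepsilon n$ | $\ge\varepsilon^{-\delta+o(1)}$ | 3 |
| $[L,2L]$, $L=(1+\delta)\log_{1/\rho}n$ | exact | $\Theta(\log^2 n)$ | 1, 5 |
| $[L,2L]$, $L=(1-\delta)\log_{1/\rho}n$ | Hamming distance $0.49n$ | $\ge n^{\delta-o(1)}$ | 4 |
| $[L,U]$, $3\log_{1/q}n\le L=o(n)$ | Hamming distance $\varepsilon n$, $\varepsilon\le\frac15$ | $\Theta\big(1+U\ln(1+\frac{n}{U\Delta^2})\big)$ | 2, 5 |

*Table 1: Trace complexity in terms of run lengths.*

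#### Algorithms for approximate reconstruction

**Theorem 1.** *For every $\delta\in(0,1)$ there are $\eta,L_0,C>0$ with the following property. If $L\ge L_0$ and $U\le e^{\eta L}$, then $CU\min\{L,\ln n\}$ traces suffice to reconstruct any string in $\mathcal R(L,U)$ to within edit distance $\rho^{(1-\delta)L}n$.*

When the error bound is below one, the reconstruction is exact. The estimator searches the whole class, and we make no claim about its running time. The next algorithm runs in polynomial time.

**Theorem 2.** *Let $L\ge3\log_{1/q}n$ with $n$ large, and consider reconstruction of $\mathcal R(L,U)$ to within Hamming distance $\varepsilon n$.*

*(a) For $0\le\varepsilon\le1$, $O\big(1+U\ln(1+n/(U\Delta^2))\big)$ traces suffice.*

*(b) If $\varepsilon,\delta>0$ are fixed and $n/(UL^2)\to\infty$, then $(1+\delta)\frac{8q}{p}U\ln\frac{n}{UL^2}$ traces suffice.*

#### Lower bounds for approximate reconstruction

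Our first lower bound shows that the base $\rho$ in Theorem 1 cannot be improved with any number of traces that is subexponential in $L$.

**Theorem 3.** *There is $c>0$ such that the following holds. Suppose that $1\le T\le\rho^{-L}$ and $d:=cn\rho^L/(TL^3)\ge1$. Then no algorithm with $T$ traces reconstructs $\mathcal R(L,2L)$ to within edit distance $d$.*

In Hamming distance, the same obstruction rules out any constant advantage over guessing.

**Theorem 4.** *Fix $\varepsilon<1/2$, and let $L\le\log_{1/\rho}n$ with $n$ large. Reconstructing $\mathcal R(L,2L)$ to within Hamming distance $\varepsilon n$ requires $\Omega(n\rho^L/\log^3n)$ traces.*

Finally, both parts of Theorem 2 are tight.

**Theorem 5.** *Let $L\to\infty$ and $L=o(n)$, and consider reconstruction of $\mathcal R(L,U)$ to within Hamming distance $\varepsilon n$.*

*(a) For $0\le\varepsilon\le1/5$, $\Omega\big(1+U\ln(1+n/(U\Delta^2))\big)$ traces are necessary.*

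*(b) If $\varepsilon<1/2$ and $\delta>0$ are fixed and $n/(UL^2)\to\infty$, then $(1-\delta)\frac{8q}{p}U\ln\frac{n}{UL^2}$ traces do not suffice.*

Where both parts (a) apply, the class of [DRRS20] has Hamming complexity $\Theta(1+n/\Delta^2)$. For $U=2L$ and constant $\varepsilon$, the complexity is $\Theta(1+L\ln(1+n/L^3))$. Thus longer runs make this problem harder until $L$ is about $n^{1/3}$, and easier afterwards.

### 1.3 Technical overview

For Theorem 1, we ask how two candidate strings can produce the same trace. Along a stretch where their run lengths agree, the two explanations can drift apart only when one of them merges runs and the other does not.

Take $q<1/2$. Where nearby runs of the same bit have similar lengths, such a disagreement costs about $\rho^L$. Where the lengths differ, it may cost only $q^L$. However, places of the second kind also serve as landmarks, and they soon force the explanations back together. It follows that distant candidates must disagree at many runs that are aligned with each other, and maximum likelihood detects this.

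**Lower bounds.** We show that $0^L1^L$ and $(0^L1^L)^2$ have trace distributions with overlap $\Omega(\rho^L/L)$. Counting $m$ repetitions of $0^L1^L$ therefore takes $\Omega(m\rho^L/L)$ traces. Many independent counting problems force edit errors. A single one, placed before a string of period $4L$, leaves that string undetermined up to complementation. For Theorem 5, the unknown shift is instead a sum of many small errors in run lengths.

### 1.4 Preliminaries

For distributions $P,Q$, let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Their *overlap* is $\sum\min(P,Q)=1-\mathrm{TV}(P,Q)$, and their *affinity* is $\sum\sqrt{PQ}$. We use the standard inequalities
$$\mathrm{TV}^2\le H^2\le\sum\frac{(P-Q)^2}{P+Q}.$$
Also, $H$ is a metric, $H^2$ is subadditive over products, and processing does not increase it.

If $P_0,P_1$ have overlap at least $\omega$, we can sample from $P_b$ by first tossing a coin of bias $\omega$, independently of $b$. On heads, we sample from a distribution that does not depend on $b$, and we call $b$ *hidden*. On tails, we sample from the remainder of $P_b$.

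Write $b_r$ for the $\mathrm{Bin}(r,p)$ distribution, and $\mathrm{KL}(t\|p)$ for the Bernoulli divergence. It is standard that $H^2(b_r,b_{r+1})=O(1/r)$. For $r<r'\le U$, the distribution functions of $b_r$ and $b_{r'}$ differ somewhere by at least $p\max_yb_r(y)=\Omega(U^{-1/2})$. Hence
$$\sum_y\sqrt{b_r(y)b_{r'}(y)}\le1-c_0/U \tag{1}$$
for a constant $c_0>0$.

Every integer that is at least $L$ is a sum of integers in $[L,2L]$. We can therefore *pad* a string of length at most $n-L$ to length $n$ by appending runs of such lengths.

## 2 Warm-up: Approximating strings whose runs never vanish

When all runs survive, the only difficulty is that errors in their lengths accumulate.

#### Algorithm

**Set-up:** A string $X\in\mathcal R(L,U)$ with $L\ge3\log_{1/q}n$, and $T=O(n)$ traces.

1. Fail unless all traces have the same number of runs. Let $S_j$ be the total length of their $j$th runs.
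2. Set $\widehat r_j=S_j/(pT)$. If $T\ge U$, round it to the nearest integer.
3. Output the $n$-bit string that starts with the first bit of the first trace and whose $j$th run boundary is at $\widehat r_1+\dots+\widehat r_j$, rounded to the nearest integer.

#### Analysis

We need rounding to have small bias as well as small variance. The following lemma is proved in Appendix A.

**Lemma 6.** *Fix $\eta\in(0,1)$. Let $T\ge r$ with $r$ large, let $S\sim\mathrm{Bin}(Tr,p)$, and let $Z$ be the nearest integer to $S/(pT)$ minus $r$. With $\lambda=pT/(8qr)$, both $\mathbb EZ^2$ and $r|\mathbb EZ|$ are $O(e^{-(1-\eta)\lambda})$.*

*Proof of Theorem 2.* Some run vanishes from some trace with probability at most $Tnq^L=o(1)$. Up to this error, the $S_j$ are independent $\mathrm{Bin}(Tr_j,p)$ variables, where $r_j$ is the length of run $j$.

Suppose that the variances of the $\widehat r_j$ sum to at most $V$, and that their absolute biases sum to at most $V/L$. By Kolmogorov's inequality, with probability at least $8/9$ every partial sum has error at most $3\sqrt V+V/L$. If $V\le\Delta^2/100$, this is less than $\Delta/3$. After rounding, every boundary is then within $\varepsilon L$ of its true position, and it is exact if $\varepsilon L\le1$. There are at most $n/L$ boundaries, so the Hamming error is at most $\varepsilon n$.

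If $T<U$, the estimates are unbiased and we can take $V=qn/(pT)$. If $T\ge U$, put $\beta=(1-\eta)p/(8q)$. Then
$$\sum_je^{-\beta T/r_j}\le n\max_{r\le U}\frac{e^{-\beta T/r}}r=O\Big(\frac nUe^{-\beta T/U}\Big),$$
so Lemma 6 lets us take $V$ of this order.

For (a), let $x=n/(U\Delta^2)$ and $T=\lceil CU\ln(1+x)\rceil$ with $C$ large. If $T<U$, then $x\le1$ and $V=O(\Delta^2/C)$. Otherwise,
$$V=O\big(\Delta^2x(1+x)^{-\beta C}\big)=O(\Delta^2/C).$$
For (b), choose $\eta$ with $(1+\delta)(1-\eta)>1$. Then $V=o(L^2)$. ∎

## 3 Approximating strings whose runs may vanish

We now prove Theorem 1. Constants in this section may depend on $\delta$, and $L$ is sufficiently large.

### 3.1 Identifying rare events

Let $X$ have run lengths $r_1,\dots,r_k$. Its trace is determined by the *survivor vector* $y$, whose entries $y_j\sim b_{r_j}$ are independent. Run $j$ *vanishes* if $y_j=0$. We mark certain indices as *faults*, depending on $X$ and $y$.

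If $q\ge1/2$, the faults are the vanished runs. If $q<1/2$, fix a small constant $\gamma>0$ and then a large constant $K\ge8$. We use the following terms.

- An index $1\le j\le k-2$ is a *landmark* if $|\ln(r_{j+2}/r_j)|\ge\gamma$.
- Run $j$ is *exposed* if $j-1$ or $j-3$ is a landmark.
- Run $j$ is *atypical* if $y_j\notin(e^{-\gamma/2}pr_j,\,e^{\gamma/2}pr_j)$.
- A landmark $j$ is *spoiled* if one of the runs $j-1,\dots,j+2$ is atypical.

Index $j$ is then a fault in each of the following cases.

- **(F1)** Run $j$ vanishes, and either $j\in\{1,k\}$ or another run within distance two vanishes.
- **(F2)** The index $j\le k-2$ is not a landmark, run $j+1$ vanishes, and $y_j+y_{j+2}\le e^\gamma r_j$.
- **(F3)** Run $j$ is exposed and vanishes, and so does one of the next $3K$ exposed runs.
- **(F4)** Index $j$ is the first of $K$ consecutive landmarks, at least half of which are spoiled.

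**Lemma 7.** *For suitable $\gamma$ and $K$, the expected number of faults is at most $n\rho^{(1-\delta/3)L}+2q^L$.*

*Proof.* This is immediate for $q\ge1/2$, so let $q<1/2$. The first and last runs contribute $2q^L$ through (F1). Otherwise, (F1) and (F3) have probability $O(q^{2L})=O(\rho^L)$ at each index.

In (F2), run $j+1$ vanishes, and at most a $1/2+O(\gamma)$ fraction of the $r_j+r_{j+2}\ge2L$ neighboring bits survive. Since $p>1/2$, the Chernoff bound gives probability at most
$$q^L\exp\big(-2L\,\mathrm{KL}(\tfrac12+O(\gamma)\,\|\,p)\big).$$
As $\exp(-2\,\mathrm{KL}(\frac12\|p))=4pq$, this is at most $\rho^{(1-\delta/4)L}$ for small $\gamma$.

Each run is atypical with probability at most $2e^{-\kappa L}$, for some $\kappa=\kappa(\gamma)>0$. Case (F4) requires $K/8$ atypical runs among at most $4K$ specified ones. This has probability at most $2^{4K}(2e^{-\kappa L})^{K/8}$, which is $O(\rho^L)$ for large $K$. Summing over indices proves the lemma. ∎

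#### Algorithm for restricted maximum likelihood

**Set-up:** A string $X\in\mathcal R(L,U)$ and a fault budget $B=\lfloor n\rho^{(1-\delta/2)L}\rfloor$.

1. Sample $T=\lfloor CU\min\{L,\ln n\}\rfloor$ traces $z_1,\dots,z_T$.
2. For $X'\in\mathcal R(L,U)$, let $P_{X'}(z)$ be the probability that $X'$ produces the trace $z$ with at most $B$ faults.
3. Output an $X'$ maximizing $\prod_tP_{X'}(z_t)$.

### 3.2 Comparing two explanations of a trace

View a string as a sequence of runs, each labeled by its bit and its length. Add a start marker at index $0$ and an end marker at index $k+1$. These are special symbols that always survive.

A survivor vector partitions the indices into *pieces*, one for each run or marker of the trace. A piece starts at the first index contributing to that run or marker, and it extends until the next piece starts.

By (F1), or by the definition of faults when $q\ge1/2$, a piece without faults has one of two forms:

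- a *single* $\{j\}$;
- a *merge* $\{j,j+1,j+2\}$, in which only run $j+1$ vanishes.

For the same reason, a piece containing $v$ faults has $O(1+v)$ indices. Indeed, every second run of a piece vanishes, and if two or more vanish, all the vanished ones are faults.

Now suppose that $X$ and $X'$ produce the same trace through survivor vectors $y$ and $y'$. Their pieces are paired in order. We divide the sequence of pairs into *moves*.

At the start of a move, renumber the runs of $X'$ so that both current pieces start at the same index. If the remaining run sequences are identical, stop. Otherwise, let $f$ be the first remaining index where they differ. The move consumes pairs up to and including the first pair in which either piece contains a fault or an index at least $f$. Let $h,h'$ be the starting indices of this *final pair*.

**Lemma 8.** *We have $|h-h'|\le2$. If $h\ne h'$, then the string that is ahead lost run $i+1$ during this move, for some landmark $i$. Moreover, fewer than $K$ of its landmarks lie strictly between $i$ and $\min(h,h')$.*

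*Proof.* Consider the pairs before the final pair. They contain no faults, and the two strings agree at all their indices. If $q\ge1/2$, all these pieces are singles and $h=h'$. Assume that $q<1/2$.

Suppose that both strings are at index $i$ and then separate, say with a merge in $X$ and a single in $X'$. Then $y_i+y_{i+2}=y'_i\le r_i$. By (F2), $i$ is a landmark. Run $i+1$ of $X$ is thus exposed and has vanished, and $X$ is now two indices ahead.

Suppose that this lead persists until $X'$ is at $j$ and $X$ is at $j+2$. We claim that fewer than $K$ landmarks lie in $(i,j)$. Since $j+2\le f$, these landmarks are the same in both strings. Let $\ell$ be one of them.

- If $\ell$ lies in a merge of $X'$, then it is spoiled in $y'$.
- Otherwise, $\{\ell\}$ in $X'$ is paired with $\{\ell+2\}$ in $X$, so $y'_\ell=y_{\ell+2}$. The typical ranges of these two runs are disjoint, so $\ell$ is spoiled in $y$ or in $y'$.

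Among $K$ consecutive such landmarks, at least half would be spoiled in one of the strings. This contradicts (F4) and proves the claim.

The lead could grow only through a merge of $X$ at $j+2$ paired with a single of $X'$ at $j$. This gives $y_{j+2}+y_{j+4}\le r_j$. If $j$ is not a landmark, then $r_j\le e^\gamma r_{j+2}$, and (F2) shows that $j+2$ is a landmark. In either case, run $j+3$ of $X$ is exposed and has vanished. By the claim, it is among the $2K+8\le3K$ exposed runs following run $i+1$. This contradicts (F3).

The lead therefore stays at two or returns to zero. Applying the claim to the last separation completes the proof. ∎

There are three kinds of moves.

- A move is *faulty* if its final pair contains $v\ge1$ faults. It ends within $O(v)$ of index $h$ in both strings.
- A move is *clean* if it is not faulty and both final pieces equal $\{f\}$. The two runs then have the same bit, and $y_f=y'_f$ although $r_f\ne r'_f$.
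- Every other move is *shifted*.

A shifted move has $f-4\le h,h'\le f$, so it ends within $O(1)$ of $f$ in both strings. It also consumes a vanished run, which we call its *witness*. If $h=h'$, one of the final pieces is a merge and supplies the witness. If $h\ne h'$, Lemma 8 supplies one that follows one of the last $K+4$ landmarks before $f$. Given the two strings and the start of the move, there are thus only $O(1)$ possibilities for its endpoints and witness.

### 3.3 Bounding the likelihood of a distant string

Let $D(X,X')$ be the edit distance between the two sequences of labeled runs. The edit distance between the bit strings is at most $U\cdot D(X,X')$.

**Lemma 9.** *There are constants $C_1,c_1>0$ such that, whenever $D=D(X,X')\ge C_1BLU$,*
$$\sum_z\sqrt{P_X(z)P_{X'}(z)}\le e^{-c_1D/U}.$$

*Proof.* Consider survivor vectors $y,y'$ that give the same trace and have at most $B$ faults each. Their *record* lists the kind and endpoints of every move, together with the witness of each shifted move.

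Suppose that a record has $N$ moves that are not faulty. Each of these accounts for $O(1)$ run edits, and all the faulty moves together account for $O(B)$. Hence
$$N\ge D/C_2-B \tag{2}$$
for a constant $C_2$.

Fix a record with $a$ clean moves and $b$ shifted moves. Let $w=(w_1,\dots,w_a)$ be possible survivor counts at the final runs of its clean moves. Let $E_w$ be the event that $y$ has these counts and that the witnesses belonging to $X$ vanish. Define $E'_w$ similarly for $X'$. Every pair $(y,y')$ with this record lies in $E_w\times E'_w$ for some $w$.

Expand $P_X(z)P_{X'}(z)$ as a sum over pairs $(y,y')$, group the pairs by record and by $w$, and use subadditivity of the square root. After summing over $z$, our record contributes at most
$$\sum_w\sum_z\sqrt{\Pr(z,E_w)\Pr(z,E'_w)}\le\sum_w\sqrt{\Pr(E_w)\Pr(E'_w)}\le(1-c_0/U)^a\,q^{Lb/2}.$$
The first inequality is Cauchy–Schwarz. The second uses (1) and the fact that different moves involve different runs.

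It remains to sum over records. First specify the faulty moves, giving for each its starting index in $X$, its index $h$, and its endpoints relative to $h$. There are at most $2B$ such moves, and the relative endpoints have total size $O(B)$. When $B\ge1$, we have $n/B\le2\rho^{-L}$, so there are $e^{O(BL)}$ specifications. When $B=0$, there is one.

For a fixed specification, the records form a decision tree. At each decision there is at most one clean choice, of weight $1-c_0/U$, and there are $O(1)$ shifted choices, each of weight $q^{L/2}$. Since $U\le e^{\eta L}$ with $\eta$ small, these weights sum to at most $1-c_0/(2U)$. By (2), the total is at most
$$e^{O(BL)}\Big(1-\frac{c_0}{2U}\Big)^{D/C_2-B}.$$
Taking $C_1$ large proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 7 and Markov's inequality, a trace has more than $B$ faults with probability at most $\rho^{\delta L/6}+2q^L$. For small $\eta$, the probability that this happens in any of the $T$ traces tends to zero with $L$.

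Fix $X'$ with $D=D(X,X')\ge\max\{1,C_1BLU\}$. The probability that all traces are within budget and $X'$ scores at least as high as $X$ is at most
$$\sum_{z_1,\dots,z_T}\prod_t\sqrt{P_X(z_t)P_{X'}(z_t)}\le e^{-c_1DT/U}.$$
The number of candidates at distance $D$ is at most $\binom{n+D}{D}(5U)^D$. Since $n/D\le\min\{2\rho^{-L},n\}$ and $U\le\min\{e^L,n\}$, this is $e^{O(D\min\{L,\ln n\})}$. For large $C$, a union bound over $D$ excludes all these candidates with probability tending to one.

The output therefore has edit distance at most $C_1BLU^2$ from $X$. For small $\eta$ and large $L$, this is at most $\rho^{(1-\delta)L}n$. ∎

## 4 Lower bounds for approximate reconstruction

### 4.1 Lower bound for edit distance approximation

#### Hiding one period

Let $A=0^L1^L$, and let $\omega$ be the overlap of the trace distributions of $A$ and $A^2$.

**Lemma 10.** *We have $\omega=\Omega(\rho^L/L)$.*

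*Proof.* The string $A$ produces $0^y1^{y'}$ with probability $b_L(y)b_L(y')$. By losing its first run of ones, $A^2$ produces it with probability at least $q^Lb_{2L}(y)b_L(y')$. Summing over $y'$ gives, for every $y$,
$$\omega\ge\min\{b_L(y),\,q^Lb_{2L}(y)\}.$$

If $q\le1/2$, take $y=L$. Then $b_L(L)=p^L\ge\rho^L$, and
$$q^Lb_{2L}(L)=\binom{2L}{L}(pq^2)^L\ge\frac{\rho^L}{2L+1}.$$

If $q>1/2$, we may assume that $L\ge1/p$, since $\omega>0$ for each of the finitely many smaller $L$. Take $y=\lfloor2pL\rfloor$, so that $b_{2L}(y)=\Omega(L^{-1/2})$ and $p\le y/L\le2p$. By concavity of the logarithm,
$$\mathrm{KL}(2p\|p)+\ln q=2p\ln(2q)+(1-2p)\ln(1-2p)\le\ln\big(4pq+(1-2p)^2\big)=0.$$
Therefore $b_L(y)\ge e^{-L\,\mathrm{KL}(y/L\|p)}/(L+1)\ge q^L/(L+1)$. ∎

**Lemma 11.** *If $m\equiv1\pmod3$, then the trace distributions of $A^m$ and $A^{m+1}$ satisfy $H^2\le3/(m\omega)$.*

*Proof.* Write $m=3k+1$ and $g=2k+1$. Cut the string into $g$ chunks, each equal to $A$ or $A^2$, in uniformly random order. There are $k$ long chunks for $A^m$ and $k+1$ for $A^{m+1}$.

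Generate the trace chunk by chunk, hiding each chunk's size independently with probability $\omega$. Reveal which chunks are hidden and the sizes of all the others. Let $M\sim\mathrm{Bin}(g,\omega)$ count the hidden chunks, and let $k-h$ count the revealed long chunks. Given $M$ and $h$, everything observed has the same distribution in the two cases.

Given $M$, let $P$ and $Q$ be the two distributions of $h$. Because $\binom gk=\binom g{k+1}$, we have $P(h):Q(h)=\binom Mh:\binom M{h+1}$. Thus
$$\frac{Q(h)-P(h)}{Q(h)+P(h)}=\frac{M-2h-1}{M+1}.$$
Under $P$, the variable $h$ is hypergeometric with mean $Mk/g$. Under $Q$, the variable $h+1$ is hypergeometric with mean $M(k+1)/g$. In both cases, $M-2h-1$ has mean in $[-1,1]$ and variance at most $M$. Consequently,
$$H^2(P,Q)\le\sum_h\big(P(h)+Q(h)\big)\Big(\frac{M-2h-1}{M+1}\Big)^2\le\frac2{M+1}.$$
Finally, $\mathbb E[1/(M+1)]\le1/((g+1)\omega)$ and $g+1\ge2m/3$. ∎

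For any string $W$, define
$$X_0=A^{m+1}\,W\,A^m,\qquad X_1=A^m\,W\,A^{m+1}.$$
These strings have equal length. By Lemma 11 and subadditivity, the distributions of $T$ independent traces from them satisfy
$$\mathrm{TV}\le\sqrt{6T/(m\omega)}. \tag{3}$$

#### From hidden blocks to edit distance

*Proof of Theorem 3.* Take $W=0^{2L}1^{2L}$ and the least admissible $m\ge24T/\omega$. Then $X_0\ne X_1$, and their common length is $\ell=O(TL^2\rho^{-L})$.

Concatenate $N=\lfloor(n-L)/\ell\rfloor$ independent uniform choices from $\{X_0,X_1\}$, and pad to length $n$. The result lies in $\mathcal R(L,2L)$. Since $d\ge1$, for small $c$ we have $N=\Omega(dL/c)$, with an implied constant independent of $c$.

Give the algorithm the traces of each block separately. By (3), each block's choice can be hidden, in all $T$ traces at once, with probability $1/2$. At least $N/4$ blocks are hidden except with probability $e^{-N/16}$. On this event, conditional on the traces, the hidden set, and the remaining choices, the input is uniform over at least $2^{N/4}$ strings.

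An edit ball of radius $d$ contains at most $\exp(O(d\ln(n/d)))$ strings of length $n$. Since $T\le\rho^{-L}$, we have $\ln(n/d)=O(L+\ln(1/c))$. For small $c$, the ball thus contains at most $2^{N/8}$ such strings. The success probability is at most $e^{-N/16}+2^{-N/8}<2/3$. ∎

Some upper limit on the runs is needed in Theorem 1. If $U=n$ and $2\le L\le T\le\sqrt n$, repeat this proof with the blocks $0^u1^{u+1}$ and $0^{u+1}1^u$, where $u$ is a large constant multiple of $T$. It gives edit error $\Omega(n/(T\log T))$.

### 4.2 Lower bounds for Hamming distance approximation

#### One hidden shift

*Proof of Theorem 4.* Choose $m\equiv1\pmod3$ with $m=\Theta(n/(L\ln n))$. Take $W=(0^{2L}1^{2L})^b$, with $b$ as large as possible subject to $|X_0|\le n-L$. Pad $X_0$ and $X_1$ in the same way. Both strings lie in $\mathcal R(L,2L)$.

Their copies of $W$ are displaced by $2L$, which is half a period. They therefore differ in at least $|W|-2L=n-O(n/\ln n)$ positions. For large $n$, no output is within $\varepsilon n$ of both.

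Success with probability $2/3$ on both strings requires $\mathrm{TV}\ge1/3$. By (3) and Lemma 10, this forces $T=\Omega(m\omega)=\Omega(n\rho^L/\log^3n)$. ∎

#### Many small shifts

**Lemma 12.** *Fix $\eta\in(0,1)$, and let $L=o(n)$. Let $u,h,m,t$ be positive integers with*
$$u\ge L,\qquad u+h\le U,\qquad 2m(u+h)\le\eta n,\qquad ht\le L,\qquad (1-2\eta)ht>2\varepsilon L.$$
*Let $\alpha$ be the overlap of $b_u^{\otimes T}$ and $b_{u+h}^{\otimes T}$. There is an absolute constant $C_3$ such that, if $m\alpha\ge C_3t^2$ and $n$ is large, then $T$ traces do not suffice for Hamming distance $\varepsilon n$ on $\mathcal R(L,U)$.*

*Proof.* Start with the bit $0$ and lay out a first group of $m$ runs, then $b=\lfloor(1-\eta)n/L\rfloor-1$ runs of length $L$, and then a second group of $m$ runs. Each run in the two groups independently has length $u$ or $u+h$, with equal probability. Pad to length $n$ in a way that depends only on the total number of long runs.

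If two such strings have numbers of long runs in the first group that differ by $t$, then their middle parts are displaced by $ht\le L$. Their Hamming distance is at least $(b-1)ht>2\varepsilon n$.

Hide the length of each of the $2m$ runs independently with probability $\alpha$. Condition on the hidden set, all the other lengths in the two groups, and all survivor counts in the two groups. Suppose that the groups contain $M_1$ and $M_2$ hidden runs. The numbers $N_1,N_2$ of long hidden runs are then independent, with $N_i\sim\mathrm{Bin}(M_i,1/2)$.

The traces can be generated from this information, the sum $N_1+N_2$, and independent randomness. Fix that randomness and the algorithm's own, so that the output depends only on $N_1+N_2$. Let $\mathcal S$ be the set of pairs $(N_1,N_2)$ for which the output is within $\varepsilon n$ of some consistent string.

The sets $\mathcal S$ and $\mathcal S+(t,-t)$ are disjoint. Shifting $\mathrm{Bin}(M,1/2)$ by $t$ changes it by $O(t/\sqrt{M+1})$ in total variation. After averaging over $M_1$ and $M_2$, the success probability is therefore at most $1/2+O(t/\sqrt{m\alpha})<2/3$. ∎

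For the leading constant we need a precise estimate, proved in Appendix A.

**Lemma 13.** *As $u\to\infty$, uniformly in $T$, the overlap of $b_u^{\otimes T}$ and $b_{u+1}^{\otimes T}$ is at least*
$$\frac12\exp\Big(-(1+o(1))\frac{pT}{8qu}-O\big(\sqrt{T/u}\big)\Big).$$

*Proof of Theorem 5.* For (b), choose $\eta$ with $1-2\eta>2\varepsilon$, and put $x=n/(UL^2)$. Take $u=U-1$, $h=1$, $t=L$, and $m=\lfloor\eta n/(2U)\rfloor$. Lemma 13 gives $\alpha\ge x^{-(1-\delta)-o(1)}$. Thus $m\alpha/t^2\to\infty$, and Lemma 12 applies.

For (a), at least one trace is needed, because the class contains a string and its complement. Put $\eta=1/4$, $x=n/(U\Delta^2)$, and $s=\lfloor4\varepsilon L\rfloor+1\le5\Delta$. The conditions on $ht$ in Lemma 12 hold whenever $s\le ht\le L$. Fix a large constant $x_0$ and then a small constant $c$.

Suppose first that $x\ge x_0$ and $T\le cU\ln x$. Take $u=U-1$, $h=1$, $t=s$, and $m=\lfloor n/(8U)\rfloor$. Lemma 13 gives $\alpha=\Omega(x^{-1/2})$. Hence $m\alpha/t^2=\Omega(\sqrt x)$, which exceeds $C_3$.

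Suppose next that $x<x_0$ and $1\le T\le cn/\Delta^2$. For a large integer constant $C_4$, chosen before $c$, take
$$u=\max\{L,C_4T\},\qquad h=\big\lfloor\sqrt{u/(C_4T)}\big\rfloor,\qquad t=\lceil s/h\rceil,\qquad m=\lfloor n/(16u)\rfloor.$$
For small $c$, we have $u+h\le2u\le U$. Also $h\le\sqrt L$, so $s\le ht\le s+h\le L$.

The triangle inequality and subadditivity give $H^2(b_u^{\otimes T},b_{u+h}^{\otimes T})=O(Th^2/u)=O(1/C_4)$, so $\alpha\ge1/2$. Finally,
$$t^2=O(1+\Delta^2T/u)=O(1+cn/u),\qquad n/u\ge\min\{n/L,\,1/(cC_4)\}.$$
Thus $m\alpha\ge C_3t^2$ for small $c$ and large $n$. Lemma 12 applies in both cases, and together they prove (a). ∎

## 5 Conclusion

For strings with runs of lengths in $[L,2L]$, one constant $\rho$ governs both the best edit error with subexponentially many traces and the run length at which Hamming approximation with polylogarithmically many traces becomes possible. When $q<1/2$, exact reconstruction from $O(\log^2n)$ traces remains possible even when a typical trace loses polynomially many runs.

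We have not shown that the exponent in Theorem 1 can be attained in polynomial time. We also have no upper bound matching Theorem 4 below the threshold, and we have not determined the edit error when the number of traces is exponential in $L$.

## Appendix A: Binomial estimates

### A.1 Analysis of rounding

We use Cramér's moderate deviation theorem [Pet75, Chapter VIII] in the following form. Let $S$ be binomial with fixed parameter $p$, mean $\mu$, and variance $\sigma^2$, and let $\Phi$ be the standard normal distribution function. Uniformly for $0\le x\le\sigma^{1/3}$,
$$\Pr\big(\pm(S-\mu)\ge x\sigma\big)=(1-\Phi(x))\Big(1+O\Big(\frac{1+x^3}{\sigma}\Big)\Big).$$
The same holds with a strict inequality.

*Proof of Lemma 6.* Here $\sigma=qr\sqrt{8\lambda}$ and $\lambda\ge p/(8q)$. For $k\ge1$, the events $Z\ge k$ and $Z\le-k$ are the two tails of $S$ at $x_k=(2k-1)\sqrt{2\lambda}$ standard deviations. By Bernstein's inequality, for large $r$ each has probability at most
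$$\exp\Big(-\frac{(2k-1)^2\lambda}{1+k/(3qr)}\Big)\le e^{-(1-\eta/2)k\lambda}=:\beta_k.$$
Also $1-\Phi(x_k)\le\beta_k$. The bound on $\mathbb EZ^2$ follows by summing over $k$.

Since $x_k^3/\sigma=\Theta(k^3\lambda/r)$ and $x_k$ is bounded below, we have
$$|\Pr(Z\ge k)-\Pr(Z\le-k)|=O(k^3\lambda\beta_k/r).$$
For $x_k\le\sigma^{1/3}$, this follows from Cramér's theorem. For larger $x_k$, it follows from the tail bound, because then $k^3\lambda/r=\Omega(1)$. Summing over $k$ gives $r|\mathbb EZ|=O(e^{-(1-\eta)\lambda})$. ∎

### A.2 Overlap of consecutive binomials

*Proof of Lemma 13.* Let $R=\mathrm{Bin}(u,p+p/(2u))$, and let $y\sim R$. The variable $\ln(R(y)/b_u(y))$ is affine in $y$ with slope $O(1/u)$. It has variance $O(1/u)$ and mean
$$u\,\mathrm{KL}\Big(p+\frac p{2u}\,\Big\|\,p\Big)=(1+o(1))\frac p{8qu}.$$
Next, write
$$\frac{b_u(y)}{b_{u+1}(y)}=\frac{u+1-y}{q(u+1)}=1+w.$$
Under $R$, we have $\mathbb Ew=p/(2q(u+1))$, $\mathbb Ew^2=(1+o(1))p/(qu)$, and $\mathbb E|w|^3=O(u^{-3/2})$. The event $|w|>1/2$ has exponentially small probability, and always $|\ln(1+w)|=O(\ln u)$. Taylor expansion shows that $\ln(1+w)$ has mean $o(1/u)$ and variance $O(1/u)$.

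Hence both $\ln(R/b_u)$ and $\ln(R/b_{u+1})$ have mean $(1+o(1))p/(8qu)$ and variance $O(1/u)$. By Chebyshev's inequality, on a set of $R^{\otimes T}$-measure at least $1/2$, both sums over $T$ samples are at most
$$\Lambda=(1+o(1))\frac{pT}{8qu}+O\big(\sqrt{T/u}\big).$$
On this set, $\min\{b_u^{\otimes T},b_{u+1}^{\otimes T}\}\ge e^{-\Lambda}R^{\otimes T}$. Summing over the set proves the lemma. ∎
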